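\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,total={6.8in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\title{The Price of Conditioning in Regression Prediction:\\ Fixed Regressors, Feedback, and a Threshold at $n^{-1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval in regression may be required to cover given the future covariate only, given also the observed regressors, or given the whole sample. In parameter estimation, conditioning on ancillary regressors can make a root-$n$ problem unsolvable. We show that this cannot happen when predictions are required at every covariate value, and we find the largest possible cost of conditioning. We treat Gaussian and model-free regression over general bounded function classes, with no smoothness, convexity or entropy assumption. Suppose that prediction bounds valid given the future covariate approach the oracle bound at rate $n^{-a}$, $0<a<1/2$. If $a>1/4$, the same rate is attainable given the regressors, and also given the whole sample with any fixed confidence. If $a<1/4$, the rate $n^{-2a^2/(1-2a)}$ is attainable. If the future covariate may be chosen after seeing the data, the rate $n^{-2a^2}$ is attainable. For each $a$, a single convex class shows that none of these exponents can be improved. The main tool is an inequality that compares a realized design with a random design for all testing problems at once.
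\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. The regressor $X_i$ has law $P_X$ on a measurable space $\mathcal X$, and the real response $Y_i$ has conditional cumulative distribution function (CDF) $F(\cdot|X_i)$. Write $\mathbf X_n$ and $\mathbf Y_n$ for the two data vectors; we call $\mathbf X_n$ the design. We want a prediction interval (PI) for a future response $Y_f\sim F(\cdot|x_f)$.

In their comparison of the Model-free bootstrap with conformal prediction, Wang and Politis \cite{WP} distinguish three measures under which coverage can be evaluated:
\[
\PP_1=\PP(\,\cdot\,|X_f=x_f),\qquad \PP_2=\PP(\,\cdot\,|X_f=x_f,\mathbf X_n),\qquad
\PP_3=\PP(\,\cdot\,|X_f=x_f,\mathbf X_n,\mathbf Y_n).
\]
They regard $\PP_1$ as the minimum requirement, and they connect $\PP_2$ and $\PP_3$ with the conditionality principle. They also propose $\PP_3$ as a safeguard against feedback covariate shift \cite{Fan}, in which $X_f$ depends on the data. Finally, they observe that the three coverage probabilities merge in large samples when $F$ is fixed and the PI is consistent.

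This last observation does not settle whether the three \emph{guarantees} are equally attainable. A guarantee given $\mathbf X_n$ must hold, for the design actually observed, under every $F$ in the model. This includes those $F$ for which that design happens to be misleading. In parameter estimation the distinction is serious. Brown \cite{Brown} showed that it affects admissibility. Robins and Ritov \cite{RR} gave a parameter that can be estimated at rate $n^{-1/2}$, but not uniformly consistently once one conditions on the ancillary variables; see also \cite{RW}. Without a model, conditional prediction is essentially impossible \cite{LW,BCRT,Vovk}. We therefore ask: \emph{if a model permits accurate prediction under $\PP_1$, how much can further conditioning cost?}

We answer this for all models of two broad types, described in Section \ref{sec:models}. Further conditioning never destroys consistency. Its worst-case effect on rates is given in Table \ref{tab:rates}.

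\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Guarantee & $0<a<1/4$ & $1/4<a<1/2$\\
\midrule
Under $\PP_1$ (the hypothesis) & $n^{-a}$ & $n^{-a}$\\
Under $\PP_2$, or under $\PP_3$ with fixed confidence & $n^{-2a^2/(1-2a)}$ & $n^{-a}$\\
Under arbitrary feedback & $n^{-2a^2}$ & $n^{-2a^2}$\\
\bottomrule
\end{tabular}
\caption{Distance to the oracle prediction bound. The last two rows are attainable in every model satisfying the first, and are unimprovable in some such model.}
\label{tab:rates}
\end{table}

The closest earlier results concern particular classes. For smoothness classes, fixed and random designs are both asymptotically equivalent to white noise when the smoothness exceeds half the dimension \cite{BL,BCLZ,Reiss}. The same smoothness threshold limits design-conditional inference on average treatment effects \cite{AK}. For H\"older classes it corresponds to $a=1/4$. Recent rates for conditional coverage, such as \cite{Ohn,Conrad}, also assume smoothness. For convex classes with Gaussian errors, fixed-design risks are determined by a two-point modulus \cite{Donoho}, but this can fail without convexity. Here the class is arbitrary, and the only quantitative hypothesis is the rate under $\PP_1$.

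The rest of the paper proceeds as follows. Sections \ref{sec:models} and \ref{sec:levels} define the models and the guarantees. Section \ref{sec:results} states the main results. Section \ref{sec:further} presents the comparison of fixed and random regressors on which they rest. All proofs are in the appendices.

\section{Model-based and model-free classes}\label{sec:models}

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. We work with one-sided PIs $(-\infty,\widehat q(x_f)]$, as used in the one-sided conjecture tests of \cite{WP}. An equal-tailed PI is the intersection of two one-sided PIs. The oracle bound $q_F(x)$ is the $\tau$-quantile of $F(\cdot|x)$.

Let $\G$ be a nonempty class of measurable functions $\mathcal X\to[0,1]$. The model $\mathcal M$ is one of the following.

\medskip\noindent\textbf{Case I: Model-based regression.}
Here $Y=g(X)+\varepsilon$ with $g\in\G$, and $\varepsilon$ is normal with variance one and independent of $X$. We center $\varepsilon$ at its $\tau$-quantile, so that $q_F=g$. The class $\G$ is arbitrary.

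\medskip\noindent\textbf{Case II: Model-free regression.}
Here $\mathcal M$ consists of all conditional CDFs $F$ such that $F(y|\cdot)\in\G$ for every $y$, the quantile $q_F$ takes values in $[0,1]$, and
\begin{equation}\label{eq:reg}
\Lambda^{-1}\min\{|y-q_F(x)|,1\}\le |F(y|x)-\tau|\le\Lambda|y-q_F(x)|\qquad\text{for all }x,y.
\end{equation}
The constant $\Lambda$ is at least $1/\kappa$, where $\kappa=\min(\alpha,\tau)/2$. We require only that $\G$ be closed under shrinkage towards constants:
\begin{equation}\label{eq:shrink}
b_0+b_1g\in\G\qquad\text{whenever } g\in\G,\quad b_0,b_1\ge0,\quad b_0+b_1\le1 .
\end{equation}

\begin{remark}
Condition \eqref{eq:shrink} holds for any convex class containing the constants in $[0,1]$, and for any union of such classes. It thus covers H\"older, kernel, monotone, sparse additive and single-index classes. Any other class satisfies it once the functions $b_0+b_1g$ are adjoined.
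\end{remark}

Condition \eqref{eq:reg} also holds in Case I, with $\Lambda\ge1$ depending on $\alpha$. Write $q=q_F(x)$. For every $y$ and every $s\in[0,1]$, condition \eqref{eq:reg} implies
\begin{equation}\label{eq:sandwich}
s/\Lambda-\Lambda|y-q-s|\ \le\ F(y|x)-\tau\ \le\ -s/\Lambda+\Lambda|y-q+s| .
\end{equation}
For the left inequality, check the ranges $y\le q$, $q<y\le q+s$ and $y>q+s$ separately. The right inequality is symmetric.

\section{Levels of conditionality}\label{sec:levels}

A \emph{prediction bound} $\widehat q(x)$ is a jointly measurable function of $x$ and the data. It may depend on $\mathcal M$ and $P_X$. Thus the design is ancillary in the strictest sense: its law is known. The coverage of $\widehat q$ under $\PP_3$ at $x_f=x$ is $c_F(x)=F(\widehat q(x)|x)$. Fix $\gamma\in(0,1)$.

\begin{definition}\label{def:valid}
\textbf{Four guarantees.} Each of the following is required for all $F\in\mathcal M$.
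\begin{enumerate}
\item[(V1)] \emph{Validity under $\PP_1$:} $\E\,c_F(x)\ge\tau$ for all $x$.
\item[(V2)] \emph{Validity under $\PP_2$:} $\E[c_F(x)|\mathbf X_n=S]\ge\tau$ for all $x$ and all designs $S$.
\item[(V3)] \emph{Validity under $\PP_3$ with confidence $1-\gamma$:} $\PP(c_F(x)\ge\tau|\mathbf X_n=S)\ge1-\gamma$ for all $x$ and $S$.
\item[(V4)] \emph{Validity under feedback:} $\E\,c_F(X_f)\ge\tau$ for every rule, possibly randomized, that selects $X_f$ from the data.
\end{enumerate}
\end{definition}

The constant bound $\widehat q\equiv1$ has all four properties, so the issue is accuracy. We measure it in the same way in each case:
\[
\err(\widehat q)=\sup_{F\in\mathcal M}\sup_{x\in\mathcal X}\E|\widehat q(x)-q_F(x)|,\qquad
R_k(n)=\inf\{\err(\widehat q):\widehat q\text{ satisfies (V$k$)}\}.
\]
By \eqref{eq:reg}, $\Lambda\,\err(\widehat q)$ also bounds the mean absolute coverage error $\E|c_F(x)-\tau|$.

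We write $\|\cdot\|_Q$ for the norm of $L_2(Q)$, abbreviated to $\|\cdot\|_P$ when $Q=P_X$. For a design $S$, $\|\cdot\|_S$ is the norm under its empirical measure. The norm $\|\cdot\|_\infty$ is the supremum over all of $\mathcal X$.

\section{Results on the price of conditioning}\label{sec:results}

The three theorems below hold in both Case I and Case II.

\begin{theorem}\label{thm:consistency}\textbf{(Consistency)}
If one of $R_1(n),\dots,R_4(n)$ tends to zero, then all four do. This happens if and only if $\G$ is totally bounded in $\|\cdot\|_\infty$ and
\begin{equation}\label{eq:modulus0}
\lim_{\epsilon\downarrow0}\ \sup\{\|f-g\|_\infty: f,g\in\G,\ \|f-g\|_P\le\epsilon\}=0 .
\end{equation}
\end{theorem}

For $0<a<1/2$, define
\[
b(a)=\min\Big\{a,\ \frac{2a^2}{1-2a}\Big\},\qquad
r_n=\begin{cases}n^{-b(a)},&a\ne1/4,\\ n^{-1/4}(\log n)^{5/4},&a=1/4.\end{cases}
\]

\begin{theorem}\label{thm:upper}\textbf{(Universal bounds)}
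Let $0<a<1/2$, and suppose that $R_1(n)\le Ln^{-a}$ for all $n\ge1$. Then, for all $n\ge2$,
\[
R_2(n)\le Cr_n,\qquad R_3(n)\le Cr_n,\qquad R_4(n)\le Cn^{-2a^2}.
\]
The constant $C$ depends only on $a,L,\alpha,\gamma,\Lambda$. It does not depend on $\mathcal X$, $P_X$ or $\G$.
\end{theorem}

\begin{theorem}\label{thm:lower}\textbf{(Sharpness)}
For each $0<a<1/2$ there are $\mathcal X$, $P_X$, a convex class $\G$ and constants $c,C>0$ such that $R_1(n)\le Cn^{-a}$ for all $n$, while for all large $n$
\[
R_1(n)\ge cn^{-a},\qquad \min\{R_2(n),R_3(n)\}\ge cn^{-b(a)},\qquad R_4(n)\ge cn^{-2a^2}.
\]
\end{theorem}

The upper and lower bounds match up to constants, except for a logarithmic factor in $R_2$ and $R_3$ at $a=1/4$. For example, a rate of $n^{-1/5}$ under $\PP_1$ can slow to $n^{-2/15}$ under $\PP_2$, and to $n^{-2/25}$ under feedback, but no further.

\begin{remark}\textbf{[Prediction vs.\ estimation]}
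It is essential that prediction be possible at all covariate values. In Case I, let $\mathcal X=[0,1]\cup\{*\}$ and let $P_X$ be uniform on $[0,1]$. Let $\G$ contain all $g$ with $g(*)=\int_0^1g$. At $x_f=*$, the sample mean yields the rate $n^{-1/2}$ under $\PP_1$. Given the design, however, $g=0$ cannot be distinguished from the function that vanishes on the design and equals one elsewhere. So no bound satisfying (V2) is consistent at $*$. This is the phenomenon of \cite{RR}. Theorem \ref{thm:consistency} shows that it requires a model in which uniformly consistent prediction already fails under $\PP_1$.
\end{remark}

\begin{remark}\textbf{[Where the loss occurs]}
In Theorem \ref{thm:lower} with $a<1/4$, the loss under (V2) and (V3) occurs at \emph{every} $x_f$, and under a distribution in which $Y$ is independent of $X$. It is caused by conditioning on the design. If the probability in (V3) is also averaged over $\mathbf X_n$, Markov's inequality gives the rate $n^{-a}$. The theorem describes the worst model, and particular models may lose less. The example has an infinite-dimensional covariate, and its $\PP_1$ procedure uses the known law $P_X$.
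\end{remark}

\begin{remark}\textbf{[Feedback]}
Since $2a^2<b(a)$, no rate-optimal bound under (V3) satisfies (V4) in the model of Theorem \ref{thm:lower}, once $n$ is large. A guarantee under $\PP_3$ at each fixed $x_f$ is therefore not enough to protect against feedback. Such protection can cost a power of $n$ for every $a<1/2$.
\end{remark}

\section{Further analysis: fixed vs.\ random regressors}\label{sec:further}

\subsection{A basic experiment}

Both cases reduce to estimating $g(x)$, $g\in\G$, from i.i.d.\ pairs $(X_i,Z_i)$ with $X_i\sim P_X$ and $Z_i|X_i\sim K_{g(X_i)}$. Here
\[
K_\theta=N(\theta,1)\ \text{ in Case I},\qquad K_\theta=\mathrm{Bernoulli}(1/4+\theta/2)\ \text{ in Case II}.
\]
We call this the \emph{basic experiment}. In both cases, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\KL(K_\theta\|K_{\theta'})\le2(\theta-\theta')^2 .
\end{equation}

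\begin{lemma}\label{lem:reduce}
Let $\Omega$ be a measurable set of designs, and let $\widehat g$ denote an estimator in the basic experiment.
\begin{enumerate}
\item[(a)] Every prediction bound $\widehat q$ yields a possibly randomized $\widehat g$, with the same sample size, such that $\sup_{g,x}\E|\widehat g(x)-g(x)|\le C\,\err(\widehat q)$.
\item[(b)] If $\E[(\widehat g(x)-g(x))^2|S]\le r^2$ for all $g$, $x$ and $S\in\Omega$, then $R_k(n)\le Cr+\PP(\Omega^c)$ for $k\le3$. If the moment bound holds unconditionally instead, then $R_1(n)\le Cr$.
\item[(c)] If $\widehat g$ takes finitely many values in $\G$, and $\PP(\|\widehat g-g\|_\infty>r|S)\le r$ for all $g$ and $S\in\Omega$, then $R_k(n)\le Cr+\PP(\Omega^c)$ for $k\le4$.
\end{enumerate}
\end{lemma}

The \emph{affinity} of two laws with densities $m_0,m_1$ is $\int\sqrt{m_0m_1}$. One minus the affinity is their squared Hellinger distance $H^2$. All priors below are finitely supported. For priors $\pi_0,\pi_1$ on $\G$, we compare two affinities:
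\begin{itemize}
\item $A_k(\pi_0,\pi_1)$, between the two mixture laws of $k$ random pairs $(X_i,Z_i)$;
\item $A_S(\pi_0,\pi_1)$, between the two mixture laws of the responses at a fixed design $S$.
\end{itemize}
The priors are \emph{$u$-separated at $x$} if $g_1(x)-g_0(x)\ge u$ for all $g_0,g_1$ in their respective supports.

\subsection{What predictability implies}

No entropy assumption is needed in Theorem \ref{thm:upper}, because its hypothesis implies one. Let $\mathcal N(\G,Q,\epsilon)$ be the covering number of $\G$ at radius $\epsilon$ in $L_2(Q)$.

\begin{lemma}\label{lem:structure}
Assume the hypothesis of Theorem \ref{thm:upper}, and put $p=1/a-2$.
\begin{enumerate}
\item[(a)] If $\pi_0,\pi_1$ are $u$-separated at some $x$, then $A_k(\pi_0,\pi_1)\le C\exp(-cku^{1/a})$ for all $k\ge0$.
\item[(b)] $\|f-g\|_\infty\le C\|f-g\|_P^{2a}$ for all $f,g\in\G$.
\item[(c)] There is a constant $L_1$ such that
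\begin{equation}\label{eq:entropy}
\log\mathcal N(\G,Q,\epsilon)\le L_1\epsilon^{-p}\qquad\text{for all probability measures $Q$ and all }\epsilon\in(0,1].
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Transfer from a random design to a realized design}

For a prior $\pi$, let $K_{\pi,x}=\sum_g\pi(g)K_{g(x)}$ be the predictive law at $x$. Fix a finite $\mathcal B\subset\G$ and $\lambda\in(0,1]$. Define the \emph{defect} of a finite list $T$ of covariate values by
\[
D(T)=\sup_{\pi,\pi'}\Big\{\lambda\int H^2(K_{\pi,x},K_{\pi',x})\,dP_X(x)-\frac1{|T|}\sum_{x\in T}H^2(K_{\pi,x},K_{\pi',x})\Big\}\in[0,1],
\]
where $\pi,\pi'$ range over priors on $\mathcal B$. The defect concerns a single observation, yet it controls the whole sample.

\begin{lemma}\label{lem:hybrid}
Let $S$ be a design of size $N$. Order it uniformly at random, and let $S^{(j)}$ be the list left after the first $j-1$ points are removed. Let $m\le N$ and $B\sim\mathrm{Binomial}(m,\lambda)$. For all priors $\pi_0,\pi_1$ on $\mathcal B$,
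\[
A_S(\pi_0,\pi_1)\le\E A_B(\pi_0,\pi_1)+\sum_{j=1}^m\E D(S^{(j)}).
\]
\end{lemma}

The proof replaces random observations by design observations, one at a time. It is related to the tensorization of the ``less noisy'' order for channels; see \cite{PW}. To state the resulting comparison, put
\[
\Delta_N(\rho)=\begin{cases}\rho^{2-p}N^{-1}\log^3N,&0<p<2,\\ N^{-1}\log^5N,&p=2,\\ N^{-2/p},&p>2.\end{cases}
\]

\begin{theorem}\label{thm:transfer}\textbf{(Design transfer)}
Let $\G$ be finite and satisfy \eqref{eq:entropy} for some $p>0$. Let $N\ge4$ and $N^{-1/2}\le\rho\le1$. With probability at least $1-C/N$, a design $S\sim P_X^N$ has both of the following properties.
\begin{enumerate}
\item[(a)] $\|f-g\|_P^2\le43\|f-g\|_S^2+C\Delta_N(1)$ for all $f,g\in\G$.
\item[(b)] For every $f\in\G$, all priors $\pi_0,\pi_1$ on $\mathcal B_f=\{g\in\G:\|g-f\|_\infty\le\rho\}$, and every integer $0\le m\le N/2$,
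\[
A_S(\pi_0,\pi_1)\le\E A_B(\pi_0,\pi_1)+Cm\Delta_N(\rho),\qquad B\sim\mathrm{Binomial}(m,\lambda).
\]
\end{enumerate}
Here $\lambda>0$ is an absolute constant. The constant $C$ depends only on $p$ and $L_1$, and not on $|\G|$.
\end{theorem}

\begin{remark}
The priors in (b) may depend on $S$, and they need not concern the value $g(x)$. So, for all testing problems at once, a typical design is worth a constant multiple of $\min\{N,1/\Delta_N(\rho)\}$ random observations. For $p<2$, that is $a>1/4$, this number is of order $N$ once a pilot estimate has made $\rho$ polynomially small. For $p>2$ it is of order $N^{2/p}$. Raising it to the power $-a$ gives the middle row of Table \ref{tab:rates}. The resulting procedures use least favorable priors, and we make no claim about their computational cost.
\end{remark}

\appendix

\section{Proofs of Lemmas \ref{lem:reduce} and \ref{lem:structure}}

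Positive constants $c,C$ may change from line to line. We use symmetrization, Rademacher contraction, Dudley's entropy bound, and the inequalities of Hoeffding, Fano, Pinsker and Sudakov--Fernique in their textbook forms; see \cite{Wain}.

\medskip\noindent\textbf{\textit{Proof of Lemma \ref{lem:reduce}.}}
In Case I the basic experiment is the original one, up to a known shift, so (a) is immediate. In Case II, take an independent $U\sim\mathrm{Unif}(0,1)$, with CDF $G$, and set
\begin{equation}\label{eq:embed}
Y=U-\kappa Z .
\end{equation}
Then $F(y|x)=G(y)+\{G(y+\kappa)-G(y)\}\{1/4+g(x)/2\}$, so $F(y|\cdot)\in\G$ by \eqref{eq:shrink}. The quantile is $q_F=\tau-\kappa/4-\kappa g/2$. The CDF is 1-Lipschitz and has slope one within distance $\kappa$ of $q_F(x)$. Hence \eqref{eq:reg} holds and $F\in\mathcal M$. Apply $\widehat q$ to these artificial responses and solve for $g$. This proves (a).

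For (b) and (c), we first estimate the quantile. In Case I take $\bar q=\widehat g$. In Case II take independent uniform variables $U_i$, and for each $y$ form the labels
\[
Z_i(y)=\one\big\{U_i\le 1/4+\one\{Y_i\le y\}/2\big\}.
\]
They follow the basic experiment with $g=F(y|\cdot)$. Let $\widehat F(y|\cdot)$ be the estimator $\widehat g$ computed from them. As in the rearrangement method \cite{CFG}, put
\[
\bar q(x)=\int_0^1\one\{\widehat F(y|x)<\tau\}\,dy .
\]
The same formula with $F$ gives $q_F(x)$. By \eqref{eq:reg},
\[
|\bar q(x)-q_F(x)|\le\int_0^1\one\big\{|\widehat F(y|x)-F(y|x)|\ge|y-q_F(x)|/\Lambda\big\}\,dy .
\]
Let $S\in\Omega$. Under (b), the conditional mean of the right side is at most $\int_{\mathbb R}\min(1,\Lambda^2r^2/u^2)\,du=4\Lambda r$. Under (c), the right side is bounded, for all $x$ at once, by
\[
2\Lambda r+\int_0^1\one\{\|\widehat F(y|\cdot)-F(y|\cdot)\|_\infty>r\}\,dy,
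\]
whose conditional mean is also at most $4\Lambda r$. Averaging $\bar q$ over the $U_i$ removes the randomization and preserves these mean bounds. The same mean bounds hold directly in Case I.

Let $s=4\Lambda r\max(\Lambda^2,1/\gamma)$. If $s>1$, use $\widehat q\equiv1$. Otherwise use $\widehat q=\bar q+s$ on $\Omega$, and $\widehat q=1$ off $\Omega$. The left inequality in \eqref{eq:sandwich} gives (V2), and hence (V1). Under (c) it also gives (V4). Markov's inequality gives (V3). Moreover $\err(\widehat q)\le Cr+\PP(\Omega^c)$. The last claim of (b) follows in the same way with unconditional expectations. \qed

\medskip
The next lemma turns bounds on affinities into bounds on risk.

\begin{lemma}\label{lem:bayes}
Fix $x$ and any experiment indexed by a finite subset of $\G$. Let $r>0$ and $\nu>2$. Suppose that, for $r\le u\le1$, the mixture laws of any two priors that are $u$-separated at $x$ have affinity at most $C_1(r/u)^\nu$. Then, under every prior, the posterior mean of $g(x)$ has mean squared error at most $C(C_1,\nu)r^2$.
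\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be conditionally independent posterior draws of $g(x)$. The Bayes risk equals $\frac12\E(\theta'-\theta)^2=\E(\theta'-\theta)_+^2$.

Fix $u\in[r,1]$. Let $I_i=[iu,(i+1)u)$ have prior mass $w_i$, and let $m_i$ be the density of the data given $g(x)\in I_i$. For $l\ge i+2$,
\[
\PP(\theta\in I_i,\theta'\in I_l)=\int\frac{w_im_i\,w_lm_l}{\sum_jw_jm_j}\le\sqrt{w_iw_l}\int\sqrt{m_im_l}\le C_1\sqrt{w_iw_l}\,(r/u)^\nu .
\]
The event $2u<\theta'-\theta\le4u$ forces $l-i\in\{2,3,4\}$. By the Cauchy--Schwarz inequality, its probability is at most $3C_1(r/u)^\nu$. Summing over $u=r,2r,4r,\dots$ bounds the Bayes risk by $4r^2+48C_1r^2\sum_{j\ge0}2^{(2-\nu)j}$.
\end{proof}

\noindent\textbf{\textit{Proof of Lemma \ref{lem:structure}.}}
(a) By Lemma \ref{lem:reduce}(a), some $k_0\le Cu^{-1/a}$ observations give an estimator of $g(x)$ with mean absolute error at most $u/8$. Thresholding it tests one support against the other with both error probabilities at most $1/4$. A majority vote over $M=\lfloor k/k_0\rfloor$ disjoint blocks reduces both to $e^{-M/8}$. Affinity cannot decrease when the data are replaced by the outcome of a test. Hence $A_k\le2e^{-M/16}$.

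(b) Apply (a) to two point masses, with $u=|f(x)-g(x)|$. By Jensen's inequality an affinity is at least $e^{-\KL/2}$. So \eqref{eq:KL} gives
\[
\exp(-k\|f-g\|_P^2)\le C\exp(-cku^{1/a})\qquad\text{for all }k.
\]
Letting $k\to\infty$ gives $cu^{1/a}\le\|f-g\|_P^2$.

(c) We use the local form of Fano's method; see \cite{YB}. Put $\mu=(P_X+Q)/2$. Let $g_1,\dots,g_M\in\G$ be $\epsilon$-separated in $L_2(\mu)$, and within $2\epsilon$ of some $g_0\in\G$. Give them the uniform prior.

By (a) and Lemma \ref{lem:bayes}, the posterior mean from $k$ observations has mean squared error at most $Ck^{-2a}$ at each $x$. Integrate over $\mu$. For some $k\le C\epsilon^{-1/a}$, the result is at most $\epsilon^2/16$. The $g_i$ nearest to the posterior mean is then the true one with probability at least $3/4$. Fano's inequality gives
\[
\tfrac34\log M\le\log2+2k\max_i\|g_i-g_0\|_P^2\le\log2+16k\epsilon^2\le C\epsilon^{-p}.
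\]
Thus every ball of radius $2\epsilon$ in $\G$ is covered by $\exp(C\epsilon^{-p})$ balls of radius $\epsilon$. Iterate over dyadic radii. Since $p>0$, the exponents form a geometric sum, and $\log\mathcal N(\G,\mu,\epsilon)\le C\epsilon^{-p}$. Finally, $\|\cdot\|_Q\le\sqrt2\|\cdot\|_\mu$. \qed

\section{Proofs of Lemma \ref{lem:hybrid} and Theorem \ref{thm:transfer}}

\noindent\textbf{\textit{Proof of Lemma \ref{lem:hybrid}.}}
A \emph{thinned observation} is a fresh pair $(X,Z)$ with probability $\lambda$, and a blank symbol otherwise. For $0\le j\le m$, let experiment $\mathcal E_j$ reveal the indices and responses of the first $j$ design points in the random order, together with $m-j$ thinned observations. Let $a_j$ be the affinity of the two mixture laws in $\mathcal E_j$. Then $a_0=\E A_B$. Also $A_S\le a_m$, because $\mathcal E_m$ can be simulated from the responses at $S$.

The experiments $\mathcal E_{j-1}$ and $\mathcal E_j$ have a common part $W$. It consists of $j-1$ design observations and $m-j$ thinned observations, and it determines which points form $S^{(j)}$. For $i=0,1$, let $m_i$ be the density of $W$ under $\pi_i$, and let $\pi_i^w$ be the posterior given $W=w$. Put
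\[
h_w(x)=H(K_{\pi_0^w,x},K_{\pi_1^w,x}).
\]
The remaining observation of $\mathcal E_{j-1}$ is thinned. Given $W=w$, its two conditional laws have affinity $1-\lambda\|h_w\|_P^2$. The remaining observation of $\mathcal E_j$ is a uniformly chosen unused design point with its response. Its two conditional laws have affinity $1-\|h_w\|^2_{S^{(j)}}$. Hence
\[
a_j-a_{j-1}=\int\sqrt{m_0m_1}\,\big(\lambda\|h_w\|_P^2-\|h_w\|_{S^{(j)}}^2\big)\le\int\frac{m_0+m_1}{2}\,D(S^{(j)})=\E D(S^{(j)}).
\]
The last step holds because the random order has the same law under both priors. Sum over $j$. \qed

\medskip
To bound the defect, we need a one-sided comparison of empirical and population norms. With i.i.d.\ random signs $\sigma_i$, define
\[
\mathfrak R_m(\HH)=\sup_{x_1,\dots,x_m}\E\sup_{h\in\HH}\frac1m\sum_{i=1}^m\sigma_ih(x_i).
\]
Comparisons with a remainder of order $\mathfrak R_N^2\log^3N$ are due to \cite{SST}. The scale-by-scale form below avoids the logarithm when $p>2$. Its majority-vote step follows the sample compression arguments of \cite{MY,AHHM}.

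\begin{lemma}\label{lem:iso}
Let $\HH$ be a class of measurable functions $\mathcal X\to[0,\rho]$, $\rho\le1$, that is separable in $\|\cdot\|_\infty$. Let $N\ge2$, $t_0\ge1/N$ and $\mathcal T=\{t_0,2t_0,4t_0,\dots\}\cap(0,\rho]$. Suppose that for each $t\in\mathcal T$ there is an integer $1\le d_t\le N$ with $\mathfrak R_{d_t}(\HH)\le t/16$. Then, with probability at least $1-N^{-4}$ over $S\sim P_X^N$, every $h\in\HH$ satisfies
\[
\|h\|_P^2\le43\|h\|_S^2+4t_0^2+\frac CN\sum_{t\in\mathcal T}t^2d_t\log^2(eN/d_t).
\]
\end{lemma}

\begin{proof}
Fix $t\in\mathcal T$, and write $d=d_t$. Let $\tilde h=\min\{1,(h/t-1)_+\}$, so that $\tilde h=0$ where $h\le t$ and $\tilde h=1$ where $h\ge2t$.

\emph{Step 1: a small family of approximating sets.} Fix points $x_1,\dots,x_{2N}$. Call an index $i$ \emph{clear} for $h$ if $\tilde h(x_i)\in\{0,1\}$. A set $V$ of indices \emph{misclassifies} a clear index $i$ if $\one_V(i)\ne\tilde h(x_i)$.

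Consider each set of at most $d$ indices, and each $0/1$ labeling of it realized by some $\tilde h'$ with $h'\in\HH$. Choose one such $h'$ and record the set $\{i:\tilde h'(x_i)\ge1/2\}$. At most $(4eN/d)^d$ sets are recorded.

Fix $h$ and a distribution $Q$ on its clear indices. Let $Q_d$ be the empirical measure of $d$ draws from $Q$. Symmetrization and contraction give
\[
\E\sup_{h'\in\HH}(Q-Q_d)|\tilde h'-\tilde h|\le2\mathfrak R_d(\HH)/t\le1/8 .
\]
So there is a draw for which every $\tilde h'$ agreeing with $\tilde h$ on the drawn indices has $Q|\tilde h'-\tilde h|\le1/8$. The corresponding recorded set misclassifies $Q$-mass at most $1/4$.

By the minimax theorem for finite games, some distribution on recorded sets misclassifies each clear index with probability at most $1/4$. Let $M$ be the least odd integer with $M\ge8\log(2N/d)$. The majority vote of $M$ independent draws misclassifies each clear index with probability at most $e^{-M/8}\le d/(2N)$. Hence some such vote misclassifies at most $d$ clear indices. The family $\mathcal V$ of all majority votes of $M$ recorded sets does not depend on $h$, and
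\[
\log|\mathcal V|\le Cd\log^2(eN/d).
\]

\emph{Step 2: symmetrization.} Put
\[
W_t=\sup_{h\in\HH}\Big\{NP_X(h\ge2t)-2\sum_{i=1}^N\one\{h(X_i)>t\}\Big\},
\]
and let $X_{N+1},\dots,X_{2N}$ be an independent sample. By Jensen's inequality, replacing $NP_X(h\ge2t)$ by $\sum_i\one\{h(X_{N+i})\ge2t\}$ cannot decrease $\E e^{W_t/4}$.

Fix the $2N$ points, construct $\mathcal V$, and swap each pair $(i,N+i)$ independently with probability $1/2$. The swaps preserve the joint law of the two samples. Write $(i',i'')$ for the $i$th pair after swapping. By Step 1, the new supremum is at most
\[
2d+\max_{V\in\mathcal V}\sum_{i=1}^N\{\one_V(i'')-2\one_V(i')\}.
\]
For fixed $V$ the summands are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/4}+e^{-1/2})/2<1$, we obtain $\E e^{W_t/4}\le e^{d/2}|\mathcal V|$.

We have $d\log^2(eN/d)\ge\log N$. So Markov's inequality gives $W_t\le Cd\log^2(eN/d)$ except with probability $N^{-6}$. As $|\mathcal T|\le1+\log_2N$, this holds for all $t\in\mathcal T$ except with probability $N^{-4}$.

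\emph{Step 3: summing over scales.} Pointwise,
\[
h^2\le4t_0^2+16\sum_{t\in\mathcal T}t^2\one\{h\ge2t\},\qquad \sum_{t\in\mathcal T}t^2\one\{h>t\}\le\tfrac43h^2 .
\]
Integrate the first inequality, apply Step 2, and then apply the second. The coefficient of $\|h\|_S^2$ is $128/3<43$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem \ref{thm:transfer}.}}
\emph{Step 1: differences.} Let $\mathcal D_\rho=\{g-f:f,g\in\G,\ \|g-f\|_\infty\le\rho\}$. Let $\mathfrak G_m$ be defined like $\mathfrak R_m$, with standard normal multipliers; recall that $\mathfrak R_m\le C\mathfrak G_m$. By \eqref{eq:entropy} and Dudley's bound, for $m\le N$,
\begin{equation}\label{eq:dudley}
\mathfrak G_m(\mathcal D_\rho)\le C\inf_{0\le\eta\le\rho}\Big\{\eta+\frac1{\sqrt m}\int_\eta^\rho\epsilon^{-p/2}d\epsilon\Big\}\le C\times
\begin{cases}\rho^{1-p/2}m^{-1/2},&p<2,\\ m^{-1/2}\log N,&p=2,\\ m^{-1/p},&p>2.\end{cases}
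\end{equation}

\emph{Step 2: distances between predictive laws.} We define a class $\HH$ indexed by pairs of priors $\nu,\nu'$ on $\mathcal D_\rho$. If $\pi,\pi'$ are priors on $\mathcal B_f$, the corresponding $\nu,\nu'$ are the laws of $g-f$.

In Case II, let $h(x)=\frac12|\int v(x)\,d(\nu-\nu')(v)|\le\rho$. This is the absolute difference of the success probabilities of $K_{\pi,x}$ and $K_{\pi',x}$. Both lie in $[1/4,3/4]$, so $h(x)$ and $H(K_{\pi,x},K_{\pi',x})$ agree up to absolute constant factors. Contraction and linearity in $\nu,\nu'$ give $\mathfrak R_m(\HH)\le\mathfrak R_m(\mathcal D_\rho)$.

In Case I, let $\phi$ be the standard normal density, and put
\[
\phi_{\nu,x}=\int\phi(\cdot-v(x))\,d\nu(v),\qquad h(x)=H(\phi_{\nu,x},\phi_{\nu',x}).
\]
By translation invariance, $h(x)=H(K_{\pi,x},K_{\pi',x})$. By joint convexity of $H^2$, $h\le\rho$.

Let $\mathbb H=L_2(dy/\phi(|y|+1))$. All the densities $\phi_{\nu,x}$ are at least $\phi(|y|+1)$. So the Hellinger distance between two of them is at most their distance in $\mathbb H$. Also, $\theta\mapsto\phi(\cdot-\theta)$ is Lipschitz from $[-1,1]$ to $\mathbb H$. Let $\Xi_i$ be independent standard Gaussian vectors in the finite-dimensional subspace of $\mathbb H$ spanned by the $\phi_{\nu,x_i}$, and let $\xi_i$ be i.i.d.\ $N(0,1)$. Then
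\begin{align*}
\E\sup_{h\in\HH}\sum_i\xi_ih(x_i)&\le C\,\E\sup_\nu\sum_i\langle\Xi_i,\phi_{\nu,x_i}\rangle\\
&=C\,\E\max_{v\in\mathcal D_\rho}\sum_i\langle\Xi_i,\phi(\cdot-v(x_i))\rangle
\le C\,\E\max_{v\in\mathcal D_\rho}\sum_i\xi_iv(x_i).
\end{align*}
The first step uses the triangle inequality for $H$ and the Sudakov--Fernique inequality. The second uses linearity in $\nu$. The third uses Sudakov--Fernique again.

Thus in both cases $\mathfrak R_m(\HH)$ obeys the final bound in \eqref{eq:dudley}.

\emph{Step 3: applying Lemma \ref{lem:iso}.} Let $t_0$ be a sufficiently large multiple of that bound at $m=N$, so that $t_0\ge1/N$. Put $d_t=\lceil N(t_0/t)^{\max(2,p)}\rceil$. Then $d_t\le N$ and $\mathfrak R_{d_t}(\HH)\le t/16$ for $t\in\mathcal T$.

For $p\le2$ we have $t^2d_t\le CNt_0^2$, so the remainder in Lemma \ref{lem:iso} is at most $Ct_0^2\log^3N$. For $p>2$, the scale $t=2^lt_0$ contributes at most $Ct_0^22^{(2-p)l}(1+l)^2$, so the remainder is at most $Ct_0^2$. In every case it is at most $C\Delta_N(\rho)$. The same argument for the class $\{|v|:v\in\mathcal D_1\}$ proves (a).

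\emph{Step 4: the defect.} Call a list $T$ \emph{balanced} if
\[
\|h\|_P^2\le43\|h\|_T^2+C\Delta_N(\rho)\qquad\text{for all }h\in\HH .
\]
Step 3 applies, with adjusted constants, to all sample sizes between $N/2$ and $N$. So an i.i.d.\ sample of such a size is unbalanced with probability at most $16N^{-4}$.

For $j\le N/2$, the list $S^{(j)}$ is unconditionally such a sample. Apply a union bound and Markov's inequality. Outside a set of designs of probability $8/N$, the conditional probability given $S$ that one of these lists is unbalanced is at most $N^{-2}$.

By Step 2, for a small absolute $\lambda$, each balanced list has defect at most $C\Delta_N(\rho)$ for every ball $\mathcal B_f$. Therefore $\E[D(S^{(j)})|S]\le C\Delta_N(\rho)+N^{-2}\le C\Delta_N(\rho)$. Lemma \ref{lem:hybrid} now gives (b). \qed

\section{Proofs of Theorems \ref{thm:consistency} and \ref{thm:upper}}

We first record a standard bound for least squares. Put $Z^\circ=Z$ in Case I and $Z^\circ=2Z-1/2$ in Case II. Given the design, the errors $\xi_i=Z_i^\circ-g(X_i)$ are independent, centered and 1-sub-Gaussian.

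Let $\tilde g$ minimize $\sum_i(Z_i^\circ-f(X_i))^2$ over a finite class $\mathcal F$. Suppose that $f^*\in\mathcal F$ and $\|f^*-g\|_S\le\epsilon$. A function $f$ with $\|f-f^*\|_S=u\ge4\epsilon$ can fit as well as $f^*$ only if
\[
2\langle\xi,f-f^*\rangle_S\ge(u-\epsilon)^2-\epsilon^2\ge u^2/2 .
\]
A union bound gives
\begin{equation}\label{eq:LS}
\PP(\|\tilde g-f^*\|_S\ge u\,|\,S)\le|\mathcal F|\exp(-|S|u^2/32)\qquad\text{for }u\ge4\epsilon .
\end{equation}

\noindent\textbf{\textit{Proof of Theorem \ref{thm:consistency}.}}
Suppose that one of the four sequences tends to zero, and fix $u>0$. By Lemma \ref{lem:reduce}(a), for some $k$ there is an estimator with $\sup_{g,x}\E|\widehat g(x)-g(x)|\le u/8$.

If $|f(x)-g(x)|\ge u$, this estimator tests $f$ against $g$ with both errors at most $1/4$. Pinsker's inequality and \eqref{eq:KL} then give $\sqrt k\|f-g\|_P\ge1/2$. This proves \eqref{eq:modulus0}. The estimator also identifies each of $M$ functions that are $u$-separated in $L_1(P_X)$ with probability at least $3/4$. Fano's inequality gives $\frac34\log M\le\log2+2k$. So $\G$ is totally bounded in $L_1(P_X)$, hence in $L_2(P_X)$, and hence in $\|\cdot\|_\infty$ by \eqref{eq:modulus0}.

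Conversely, assume the two conditions on $\G$ and fix $u>0$. Choose $\epsilon$ so that $\|f-g\|_P\le6\epsilon$ implies $\|f-g\|_\infty\le u$ on $\G$. Let $\mathcal F\subset\G$ be a finite $\epsilon$-net in $\|\cdot\|_\infty$. With probability tending to one, the design satisfies $\|f-f'\|_P\le\|f-f'\|_S+\epsilon$ for all $f,f'\in\mathcal F$. On such designs, \eqref{eq:LS} gives $\|\tilde g-g\|_P\le6\epsilon$, except with conditional probability $|\mathcal F|e^{-n\epsilon^2/2}$. By Lemma \ref{lem:reduce}(c), all four sequences have limit superior at most $Cu$. \qed

\medskip\noindent\textbf{\textit{Proof of Theorem \ref{thm:upper}.}}
Since $R_k(n)\le1$, we may assume that $n$ is large. By Lemma \ref{lem:structure}(b) and (c), $\G$ has a finite $n^{-3}$-net $\G_n\subset\G$ in $\|\cdot\|_\infty$. At any design, replacing $g$ by its nearest net point changes the law of the responses by at most $n^{-5/2}$ in total variation. Our estimators take values in $[0,1]$, so it suffices to analyze them for $g\in\G_n$. This class satisfies \eqref{eq:entropy} with a larger constant.

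Let $N=\lfloor n/2\rfloor$, and split the design into two parts $S_1,S_2$ of size $N$.

\emph{Step 1: the pilot estimator, and $R_4$.} Put $\epsilon=N^{-a}$, so that $\epsilon^{-p}=N\epsilon^2=N^{1-2a}$. Let $\tilde g$ be the least squares estimator, on the first part, over a smallest $\epsilon$-net of $\G_n$ in $\|\cdot\|_{S_1}$. By \eqref{eq:entropy} and \eqref{eq:LS}, $\|\tilde g-g\|_{S_1}\le C\epsilon$ except with conditional probability $\exp(-N^{1-2a})$.

Suppose that $S_1$ has property (a) of Theorem \ref{thm:transfer}. Since $2a<\min(1,2/p)$, we have $\Delta_N(1)\le C\epsilon^2$. On the same event, therefore, $\|\tilde g-g\|_P\le C\epsilon$. Lemma \ref{lem:structure}(b) gives
\begin{equation}\label{eq:pilot}
\PP(\|\tilde g-g\|_\infty>\rho\,|\,S_1)\le\exp(-N^{1-2a}),\qquad\text{where }\rho=CN^{-2a^2}\in[N^{-1/2},1].
\end{equation}
The excluded designs have probability at most $C/N$. Lemma \ref{lem:reduce}(c) now gives $R_4(n)\le Cn^{-2a^2}$.

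\emph{Step 2: tests near the pilot.} Suppose also that $S_2$ has property (b) of Theorem \ref{thm:transfer}, for $\G_n$ and this $\rho$. Put
\[
M=\min\{N/2,\ 1/\Delta_N(\rho)\},\qquad r=M^{-a}.
\]
If $a>1/4$, then $p<2$ and $\rho^{2-p}\log^3N\to0$, so $M=N/2$. If $a=1/4$, then $M=N/\log^5N$. If $a<1/4$, then $M=N^{2/p}$, and $2a/p=2a^2/(1-2a)$. In every case $r\le Cr_n$.

Fix $f\in\G_n$ and $x$. Let $\pi_0,\pi_1$ be priors on $\mathcal B_f$ that are $u$-separated at $x$, with $r\le u\le1$. Combine property (b), Lemma \ref{lem:structure}(a) and the binomial moment generating function. For all $m\le N/2$, this gives
\[
A_{S_2}(\pi_0,\pi_1)\le C\exp(-cmu^{1/a})+Cm/M .
\]
Put $\omega=Mu^{1/a}=(u/r)^{1/a}\ge1$ and $\vartheta=a+1/2\in(2a,1)$. Choose $m=\lfloor M\omega^{-\vartheta}\rfloor$. Then $mu^{1/a}\ge\omega^{1-\vartheta}-1$, so
\[
A_{S_2}(\pi_0,\pi_1)\le C\exp(-c\omega^{1-\vartheta})+C\omega^{-\vartheta}\le C(r/u)^{\vartheta/a}.
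\]
Since $\vartheta/a>2$, Lemma \ref{lem:bayes} applies. At design $S_2$, every prior on $\mathcal B_f$ has Bayes risk at most $C_2r^2$ for estimating $g(x)$, for a constant $C_2$.

\emph{Step 3: the final estimator.} The set $\mathcal B_f$ is finite, and its laws are mutually absolutely continuous. By the minimax theorem, the posterior mean under a least favorable prior has risk at most $C_2r^2$ at every $g\in\mathcal B_f$. The risk of a posterior mean is continuous in the prior, by dominated convergence. So some prior with rational weights gives maximum risk at most $2C_2r^2$. Take the first such prior in a fixed enumeration. Its posterior mean $\widehat g_f(x)$ is jointly measurable in $x$ and the data.

Define $\widehat g(x)=\widehat g_{\tilde g}(x)$. Given the design, the two sets of responses are independent. By \eqref{eq:pilot},
\[
\E[(\widehat g(x)-g(x))^2|S_1,S_2]\le2C_2r^2+\exp(-N^{1-2a})\le Cr_n^2 .
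\]
This holds for all $g$ and $x$, on one set of designs of probability at least $1-C/N$. Lemma \ref{lem:reduce}(b) gives the bounds on $R_2(n)$ and $R_3(n)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

The example repeats the mechanism of \cite{RR} at every scale. An average of many small coefficients can be estimated from randomly placed observations, although any one design misses most of the coefficients.

\medskip\noindent\textbf{The model.}
Let $\mathcal I=\{(j,i):j\ge0,\ 0\le i<2^j\}$. A covariate is $x=(t,w)\in[0,1)\times\{-1,1\}^{\mathcal I}$, and $P_X$ is the uniform product law. Let $\psi_{ji}$ be the Haar function equal to $1$ and $-1$ on the two halves of the cell $[i2^{-j},(i+1)2^{-j})$, and zero elsewhere. With $p=1/a-2$, put $\delta_j=2^{-j/p}$ and $\eta_j=\delta_j^{2a}$. For $\beta\in[-1,1]^{\mathcal I}$, define
\[
v_\beta(t,w)=c_0\sum_{(j,i)\in\mathcal I}\beta_{ji}\big\{\delta_j\psi_{ji}(t)+\eta_j2^{-j}w_{ji}\big\},\qquad\text{where }c_0\sum_j(\delta_j+\eta_j)=\frac12 .
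\]
Let $\G$ consist of the $[0,1]$-valued functions $b_0+v_\beta$ with $b_0\in\mathbb R$. This class is convex and contains the constants in $[0,1]$, so it satisfies \eqref{eq:shrink}.

\medskip\noindent\textbf{Upper bound under (V1).}
Let $T_l$ be the first coordinate of $X_l$. For $x=(t,w)$, use the estimator $\widehat g(x)=n^{-1}\sum_lZ_l^\circ V_x(T_l)$, where
\[
V_x(T)=1+\sum_{j\le J}2^j\sum_i\psi_{ji}(t)\psi_{ji}(T)+\sum_{j\le J'}\frac{\eta_j}{\delta_j}\sum_iw_{ji}\psi_{ji}(T).
\]
We have $\E Z_l^\circ=b_0$ and $\E[Z_l^\circ\psi_{ji}(T_l)]=c_0\beta_{ji}\delta_j2^{-j}$. So the mean of $\widehat g(x)$ is $g(x)$ with its two series truncated at levels $J$ and $J'$. The bias is at most $C(\delta_J+\eta_{J'})$. By orthogonality of the Haar functions, the variance is at most $C(2^J+\delta_{J'}^{4a-2})/n$.

Choose $\delta_J\asymp n^{-a}$ and $\delta_{J'}\asymp n^{-1/2}$. The mean squared error is then at most $Cn^{-2a}$, and Lemma \ref{lem:reduce}(b) gives $R_1(n)\le Cn^{-a}$.

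\medskip\noindent\textbf{A submodel.}
In Case I, let $F_\beta$ correspond to $g=1/2+v_\beta$. In Case II, obtain $F_\beta$ from \eqref{eq:embed} with $g=1/2-v_\beta$. In both cases $F_\beta\in\mathcal M$, and $F_0$ does not depend on $x$. The quantile $q_\beta$ of $F_\beta$ and the divergence from $F_0$ satisfy
\[
q_\beta=q_0+\kappa_0v_\beta,\qquad \KL(F_\beta(\cdot|x)\|F_0)\le2v_\beta(x)^2,
\]
where $\kappa_0=1$ in Case I and $\kappa_0=\kappa/2$ in Case II.

From now on $\beta$ vanishes outside a single level $j$, and $m=2^j$. Since $4a+1/a\ge4$, we have $\eta_j^2/m=\delta_j^{4a+p}\le\delta_j^2$. Consequently $\|v_\beta\|_P\le\delta_j$.

\medskip\noindent\textbf{A lower bound for every procedure.}
Fix $x=(t,w)$. Take the least $j$ with $n\delta_j^2\le1/4$, and set $\beta_{ji}=w_{ji}$. The laws of the data under $F_\beta$ and $F_0$ are within $1/2$ in total variation. For large $n$,
\[
q_\beta(x)-q_0\ge\kappa_0c_0(\eta_j-\delta_j)\ge cn^{-a}.
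\]
The two-point bound gives $R_k(n)\ge cn^{-a}$ for all $k$.

\medskip\noindent\textbf{Lower bounds under (V2) and (V3).}
Fix any $x=(t,w)$. Take the least $j$ with $m\ge\Gamma n$, where $\Gamma\ge4$ is a large constant. Given the design $S$, select the first $m/2$ cells of level $j$ that contain none of $t,T_1,\dots,T_n$. Set $\beta_{ji}=w_{ji}$ on these cells and $\beta_{ji}=0$ on the others. Then
\[
q_\beta(x)=q_0+s,\qquad s=\kappa_0c_0\eta_j/2\asymp n^{-2a^2/(1-2a)} .
\]
The Haar part of $v_\beta$ vanishes at every design point. Moreover $\beta$ is independent of the sign coordinates of the design, so $\E v_\beta(X_l)^2\le\eta_j^2/m$. Let $\mathrm{TV}(S)$ be the total variation distance between the laws of $\mathbf Y_n$ given $S$ under $F_\beta$ and $F_0$. Pinsker's inequality gives
\[
\E\,\mathrm{TV}(S)\le\Big(\sum_{l=1}^n\E v_\beta(X_l)^2\Big)^{1/2}\le\eta_j/\sqrt\Gamma .
\]
A guarantee at the design $S$ holds for all members of $\mathcal M$, and in particular for this $F_\beta$. Under (V2), the right inequality in \eqref{eq:sandwich} gives
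\[
\tau\le\E_0[F_\beta(\widehat q(x)|x)\,|\,S]+\mathrm{TV}(S)\le\tau-s/\Lambda+\Lambda\,\E_0\big[|\widehat q(x)-q_0|\,\big|\,S\big]+\mathrm{TV}(S).
\]
Average over $S$ and take $\Gamma$ large. Then $\E_0|\widehat q(x)-q_0|\ge s/(2\Lambda^2)$.

Under (V3), the same change of measure gives $\PP_0(\widehat q(x)\ge q_0+s)\ge1-\gamma-\eta_j/\sqrt\Gamma$. Here $\PP_0$ and $\E_0$ refer to $F_0$. So again $\E_0|\widehat q(x)-q_0|\ge cs$. Together with the bound for every procedure, this proves $\min\{R_2(n),R_3(n)\}\ge cn^{-b(a)}$.

\medskip\noindent\textbf{Lower bound under (V4).}
Put $\chi=1/(4\Lambda^2)$, and take the least $j$ with $n\delta_j^2\le\chi^2m$. Since $\delta_j^2/m=\delta_j^{1/a}$, we have $\delta_j\asymp n^{-a}$ and $\eta_j\asymp n^{-2a^2}$. Let $\beta$ be uniform on $\{-1,1\}^m$. The mutual information between $\beta$ and the data is at most $2n\delta_j^2\le2\chi^2m$.

We use Marton's inequality \cite{Marton}: any law $\mu$ on $\{-1,1\}^m$ can be coupled with the uniform law $\mu_0$ so that the expected Hamming distance $d_H$ is at most $\sqrt{m\,\KL(\mu\|\mu_0)/2}$. The coupling is built coordinate by coordinate and depends measurably on $\mu$. Apply it to the posterior of $\beta$, and use Jensen's inequality. We obtain a uniform vector $\zeta$, independent of the data, with $\E\,d_H(\beta,\zeta)\le\chi m$.

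Let $X_f$ have level-$j$ signs $\zeta$, and draw its other coordinates independently as under $P_X$. For each fixed $\beta$, this is a randomized rule for selecting $X_f$ from the data, so (V4) applies. Put $s=\kappa_0c_0\eta_j$. Since
\[
v_\beta(X_f)=c_0\big\{\pm\delta_j+\eta_j\big(1-2d_H(\beta,\zeta)/m\big)\big\},
\]
we have $\E|q_\beta(X_f)-q_0-s|\le\delta_j+2\chi s$.

After averaging over $\beta$, the covariate $X_f$ has law $P_X$ and is independent of the data. Let $X'\sim P_X$ be independent of both $\beta$ and the data. Then
\[
\E|\widehat q(X_f)-q_0|=\E|\widehat q(X')-q_0|\le\err(\widehat q)+\E|q_\beta(X')-q_0|\le\err(\widehat q)+\delta_j .
\]
Now (V4) and the right inequality in \eqref{eq:sandwich} give
\[
0\le-s/\Lambda+\Lambda\,\E|\widehat q(X_f)-q_\beta(X_f)+s|\le-s/\Lambda+\Lambda\{\err(\widehat q)+2\delta_j+2\chi s\}.
\]
Hence $\err(\widehat q)\ge s/(2\Lambda^2)-2\delta_j\ge cn^{-2a^2}$ for large $n$. \qed

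\end{document}
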